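# Natural Duopoly under Price Competition: Vertically Differentiated Access Markets with Log-Concave Tastes and Linear Quality Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheap millimeter wave (mmWave) spectrum and aerial access points lower the cost of becoming a wireless provider. We ask how many providers such a market can support. Identical providers simultaneously choose qualities from a common compact interval and then compete in pure prices not below cost. Their only operating cost is a per-subscriber cost proportional to quality. Customer tastes have an arbitrary log-concave density, provided that a monopolist would exclude some customers who value the service above its cost. We prove that with three or more providers, every pure, mixed, or correlated equilibrium of the quality stage gives every provider zero profit. Hence, with pure entry decisions, exactly two providers enter at every sufficiently small positive entry cost. Shaked and Sutton reached this conclusion for a uniform income distribution narrow enough that a third product cannot sell. Our theorem also covers markets in which any number of products can sell profitably at fixed qualities. Under quantity competition, when tastes extend below cost, all providers choose the top quality and entry grows without bound as its cost vanishes. Cheap entry then makes Cournot competition better than Bertrand competition in consumer surplus, coverage, and welfare.

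## I. Introduction and background

### A. Cheap spectrum and market entry

Galinina et al. [1] model aerial mmWave access as a vertically differentiated market, motivated by the prospect that inexpensive spectrum will attract new operators. Their equilibrium analysis has two licensed providers and uniformly distributed tastes. Price competition leads the two to differentiate. Quantity competition leads to identical offers, fewer subscribers, and lower consumer surplus. Other taste distributions are left open in [1] and are explored for two providers in [2].

The question behind that work is what happens when the entry barrier actually falls. It cannot be answered with the number of providers fixed at two.

### B. Game theory for vertically differentiated markets

The classical answer is due to Shaked and Sutton [3], who build on [4]. In their game of entry, quality, and price, exactly two firms enter. They use pure strategies, a utility that multiplies quality by residual income, and incomes uniform on $[a,b]$ with $2a<b<4a$. The upper restriction ensures that a third product has no customers, whatever the qualities. The related *finiteness property* [5] bounds the number of products that can sell, by a number that grows with the spread of the population.

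That reasoning gives no bound in the model of [1], which uses Mussa–Rosen preferences [6]. There, some customers value quality only slightly above its cost, so any number of providers with distinct positive qualities earn positive profits.

With these preferences, endogenous quality is best understood for two firms. The uniform case is solved in [7], [8], and mixed quality choices are studied in [9]. Benassi, Chirco, and Colombo [10] prove existence of a duopoly equilibrium for a class of distributions that includes the log-concave ones. Price and quantity competition are compared in [11], [12]. Work with more firms includes three-firm models with fixed costs of quality [13] and quantity competition with two available qualities [14].

The closest precursor of our argument is due to Donnenfeld and Weber [15]. In a uniform model with two incumbents, a later entrant locates between them and earns more than the lower one. We show that the attraction of this middle position eliminates every profitable equilibrium with three or more providers. To our knowledge, this has not been proved for general log-concave tastes even in pure strategies. Randomization needs separate attention, since mixed strategies can restore profits in other games of undercutting [16].

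### C. Contributions of this work

All results assume the model of Section II.

1. **Collapse of differentiation.** With any $n\ge3$ providers competing in prices, every correlated equilibrium of the quality stage puts at least three providers at the top quality and yields zero profits (Theorem 1). The proof uses one random upgrade, which depends neither on $n$ nor on the taste distribution.
2. **Natural duopoly.** For every sufficiently small positive entry cost, the entry game has an equilibrium with pure entry decisions, and every such equilibrium has exactly two entrants (Theorem 2).
3. **Reversal of the Bertrand–Cournot ranking.** Suppose that tastes extend below cost. Under quantity competition, all providers choose the top quality (Theorem 3). For small entry costs, customers are then better off than under price competition, which reverses the duopoly comparison of [1] (Theorem 4).

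## II. System model

### A. Main players and customer preferences

There are $n$ providers and a unit mass of customers. A customer with taste $\theta\ge0$ obtains utility $\theta s-p$ from a subscription of quality $s$ and price $p$. Each customer buys the best offer or abstains and obtains zero. Identical offers share their demand equally, and zero quality counts as no service.

**Assumption 1.** Every provider can choose any quality in $[s_{\min},s_{\max}]$, where $0\le s_{\min}<s_{\max}<\infty$. Its only operating cost is $\nu s$ per subscriber, with $\nu\ge0$. Prices are not below this cost.

**Assumption 2.** Tastes have a log-concave density, and a positive mass of customers has taste above $\nu$.

From now on, $\theta$ denotes the *net taste* (taste minus $\nu$) and $p$ the *markup* (price minus $\nu s$). Utility is still $\theta s-p$, and the profit $\Pi_i$ is markup times demand.

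Let $f$ be the density of net tastes restricted to $(0,\infty)$, and let $(\theta_0,\theta_1)$ be the interior of its support. Put

$$F(\theta)=\int_0^\theta f,\qquad M=F(\infty),\qquad G=M-F,\qquad h=G/f,\qquad r=F/f .$$

Marginals of log-concave functions are log-concave [17], so $F$ and $G$ are log-concave. Thus $h$ is nonincreasing and $r$ is nondecreasing on $(\theta_0,\theta_1)$. Also $r(\theta_0+)=0$, because $\ln F\to-\infty$ at $\theta_0$.

Let $t_m$ be the unique maximizer of $\theta G(\theta)$. It is the monopolist's marginal customer. Write

$$\pi_m=t_mG(t_m),\qquad Q=F(t_m).$$

**Assumption 3.** A monopolist would exclude some customers with positive net taste, that is, $Q>0$.

Then $h(t_m)=t_m$. Assumption 3 holds automatically when $\theta_0=0$, as in [1].

### B. Strategies and payoffs

Providers choose qualities simultaneously, observe them, and then choose prices simultaneously. We fix an arbitrary measurable selection of a pure price equilibrium for each quality profile.

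A *correlated equilibrium* of the resulting quality game is a distribution of profiles under which no provider gains by replacing its quality with a possibly random function of that quality. Pure and mixed Nash equilibria are special cases.

### C. Tastes in quantile form

Let $T=F^{-1}$ and $I=f\circ T$ on $(0,M)$. The slope of $I$ at $F(\theta)$ equals the slope of $\ln f$ at $\theta$. Hence $I$ is concave and $1/I$ is convex. Jensen's inequality gives

$$T(q')-T(q)=\int_q^{q'}\frac{d\rho}{I(\rho)}\ \ge\ \frac{q'-q}{I((q+q')/2)}\quad(q<q'),\qquad T(q)\ge\frac{q}{I(q/2)}. \tag{1}$$

Changing the units of taste and of customer mass multiplies all profits by a common factor. We use this freedom in several proofs.

## III. Price stage of the game

### A. General remarks

We treat abstention as an offer with zero quality and zero markup. A provider $i$ with an unshared positive quality serves an interval of tastes. Its *lower cutoff* is the largest of the ratios $(p_i-p_j)/(s_i-s_j)$ over offers $j$ of lower quality. Its *upper cutoff* is the smallest such ratio over offers of higher quality.

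Suppose two providers adjacent in quality both earn positive profits. Their common cutoff then lies in $(\theta_0,\theta_1)$, and no third offer is optimal there. A small change of either markup moves this cutoff at a rate equal to the reciprocal of their quality gap.

**Proposition 1.** *A pure price equilibrium exists for every quality profile. Let $n\ge2$ and $s_1\ge\dots\ge s_n$. Every pure price equilibrium has the following properties.*

*(a) A provider that shares its quality earns zero. If $s_j>s_i$, then $\Pi_j\ge\Pi_i$.*

*(b) If $d=s_1-s_2>0$, then $\Pi_1\ge d\pi_m$ and $p_1\ge dt_m$.*

*(c) If, in addition, $s_2$ is positive and unshared, then $\Pi_2>0$. The cutoff $t=(p_1-p_2)/d$ satisfies $\theta_0<t<t_m$ and $h(t)=t+p_2/d$.*

*(d) If provider $i$ has a rival in $[s_i-\varepsilon,s_i]$, then $\Pi_i\le C_0\varepsilon$, where $C_0=t_m+r(t_m)$.*

*Proof.* We first show that a profitable best response at an unshared quality has lower cutoff $v\le t_m$. If $v>t_m$, multiply the markup by $t_m/v$. Rival markups are nonnegative, so the new lower cutoff is at most $t_m$. Demand was at most $G(v)$ and grows by at least $G(t_m)-G(v)$. Profit is therefore multiplied by at least $t_mG(t_m)/(vG(v))>1$, a contradiction. In particular, such a best response satisfies $p_i\le s_it_m$.

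Existence follows as in Caplin and Nalebuff [18]. Assign zero markup to providers with shared or zero quality; they cannot gain by deviating. The other providers have continuous payoffs that are log-concave in their own markups, which may be confined to $[0,s_{\max}t_m]$. A game with compact convex strategy sets and continuous payoffs, quasi-concave in own strategies, has a pure equilibrium [19].

(a) If a shared quality earned a profit, one of its providers would gain by undercutting slightly. If $s_j>s_i$, provider $j$ can take all customers of $i$ by charging $p_i$.

(b) The markup $dt_m$ gives a cutoff of at most $t_m$, so $\Pi_1\ge d\pi_m$. Suppose that $P=p_1/d<t_m$. The cutoff $v$ is at most $P$, and raising the markup to $dt_m$ raises it by at most $t_m-P$. By log-concavity of $G$, demand is multiplied by at least $G(t_m)/G(P)$. Profit strictly increases, a contradiction.

(c) By (b), a small markup lets provider 2 serve nearly all of $(\theta_0,t_m)$. Hence $\Pi_2>0$. The first-order condition of provider 1 is $h(t)=p_1/d=t+p_2/d$. It gives $h(t)>t$, so $t<t_m$.

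(d) Assume $\Pi_i>0$. Let $j$ be a nearest lower rival, at distance $d\in(0,\varepsilon]$. It suffices to show that $p_i\le C_0d$, so assume $p_i>dt_m$.

Since the lower cutoff $v$ of $i$ is at most $t_m$, no offer of quality $s_j$ has zero markup. Since $i$ has customers, each higher provider $l$ satisfies $p_l-p_i\ge\theta_0(s_l-s_i)$, and thus $p_l>\theta_0(s_l-s_j)$. Provider $j$ could therefore earn a profit with a small markup, so $\Pi_j>0$. It does not gain by lowering its markup, which gives $p_jf(v)/d\le F(v)$. Hence $p_i=p_j+dv\le d(r(v)+v)\le C_0d$. ∎

### B. Profit between the two leaders

Let the two best rivals of a provider have qualities $s_1>s_2$, with $s_2=0$ if there is only one rival. Put $d=s_1-s_2$. For $0<x<1$, let $V(x)$ be the provider's profit when it chooses the quality $s_1-xd$.

**Proposition 2.** *With $K_0=Q^2/(4\sup f)$,*

$$V(x)\ \ge\ \frac{d\,x(1-x)\,Q^2}{4\,I\big(Q(3-2x)/4\big)}\ \ge\ K_0\,d\,x(1-x).$$

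*Proof.* Take $Q=1$, and put $q_0=(3-2x)/4$ and $\sigma_0=1/(2I(q_0))$. Consider the markup $dx(1-x)\sigma_0$. Its lower cutoff is at most $x\sigma_0$. By Proposition 1(b), its upper cutoff is at least $t_m-(1-x)\sigma_0$. Demand is therefore at least $1-q_1-q_2$, where

$$q_1=F(x\sigma_0),\qquad q_2=1-F(t_m-(1-x)\sigma_0).$$

Take a supporting line $I(q)\le I(q_0)(1+\eta(q-q_0))$. It is nonnegative on $[0,1]$, so $|\eta|\le4$. By (1),

$$q_1\le\tfrac x2\big(1+\eta(\tfrac{q_1}2-q_0)\big),\qquad q_2\le\tfrac{1-x}2\big(1+\eta(1-\tfrac{q_2}2-q_0)\big).$$

Solving for $q_1$ and $q_2$ and adding, we obtain

$$q_1+q_2-\frac12\le\frac{3\eta x(1-x)}8\left[\frac1{1+\eta(1-x)/4}-\frac1{1-\eta x/4}\right]\le0 .$$

Thus demand is at least $1/2$, which gives the bound. ∎

### C. Profit below the two leaders

Now let provider $i$ earn a positive profit while at least two rivals have strictly higher quality. By Proposition 1(a), all providers above it are profitable and have distinct qualities. Let the best two be $s_1>s_2$, with common cutoff $t$. Define

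$$d=s_1-s_2,\qquad D=s_2-s_i,\qquad \mu=\frac d{d+D},\qquad\lambda=1-\mu,$$

$$a=\frac{p_2}d,\qquad b=\frac{p_2}D,\qquad\sigma=a+b,\qquad Y=F(t),\qquad\beta=f(t).$$

Then $a=\lambda\sigma$, $b=\mu\sigma$, and $h(t)=t+a$. The next bound does not involve the number of providers.

**Proposition 3.** *There is $u\in(\theta_0,t)$ with $u+r(u)=b$. Put*

$$X=F(u),\qquad\alpha=f(u),\qquad c=X/\alpha,\qquad k=b/c=1+u/c .$$

*Then*

$$\Pi_i\le DcX,\qquad a\beta+(k+1)X\le Y. \tag{2}$$

*Proof.* Let $t_2$ be the lower cutoff of provider 2 and $v$ the upper cutoff of $i$. The ratio $(p_2-p_i)/D$ is a weighted average of the cutoffs between these providers. Hence

$$\theta_0<v\le b-p_i/D\le t_2<t .$$

Provider $i$ does not gain by lowering its markup, and its upper neighbor is within distance $D$. So $p_i/D\le r(v)\le r(t_2)$, and $\theta_0<b\le t_2+r(t_2)$. By continuity, the required $u$ exists and satisfies $u\le t_2$.

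This $u$ maximizes $(b-\theta)F(\theta)$. Therefore $\Pi_i\le p_iF(b-p_i/D)\le DcX$.

The lower neighbor of provider 2 is also within distance $D$. The first-order condition of provider 2 thus gives

$$\frac{a\beta+bI(q)}{Y-q}\le1\quad\text{at }q=F(t_2).$$

The left side is nondecreasing in $q<Y$, because $I$ is concave and nonnegative. The inequality therefore holds at $q=X$. Since $b\alpha=kX$, this completes (2). ∎

## IV. Quality stage of the game

### A. A random upgrade

In a mixed equilibrium, a provider does not know where the two leaders are. We therefore need one deviation that works wherever they may be. The *upgrade* of a quality $s<s_{\max}$ is the random quality

$$s_{\max}-g\,(s_{\max}-s),\qquad\text{where } g\ge0\text{ has density } w(g)=4(1-2g)_+ .$$

Its performance is measured by

$$\Psi(\mu)=\int_0^\infty w(g)\,g\Big(1-\frac g\mu\Big)_+dg=\begin{cases}\frac23\mu^2(1-\mu),&\mu\le\frac12,\\[2pt] \frac{4\mu-1}{24\mu},&\mu\ge\frac12.\end{cases}$$

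The next proposition puts the profits below, between, and above the leaders on one scale. It is proved in the Appendix.

**Proposition 4.** *In the setting of Proposition 3, there is $K>0$ such that:*

*(i) $K\le\frac7{16}\pi_m$;*

*(ii) $\int_0^1\omega(x)V(x)\,dx\ge Kd\int_0^1\omega(x)\,x(1-x)\,dx$ for every bounded nonincreasing $\omega\ge0$;*

*(iii) $\Pi_i\le(d+D)K\big/\big(1/\Psi(\mu)+11/8\big)$.*

**Proposition 5.** *A provider with positive profit and at least two rivals of strictly higher quality strictly gains in expectation from the upgrade.*

*Proof.* Divide quality distances and profits by $s_{\max}-s_i$. Let $\gamma$ be the distance of the best rival from $s_{\max}$. Then $d+D=1-\gamma$ and $d=\mu(1-\gamma)$. Let $U$ be the expected profit after the upgrade. We claim that

$$U\left(\frac1{K\Psi(\mu)}+\frac{25}{8\pi_m}\right)\ge1-\gamma. \tag{3}$$

If $\gamma\ge1/2$, the provider becomes the leader almost surely. Proposition 1(b) gives $U\ge\pi_m(\gamma-1/6)\ge\pi_m/3$, and (3) follows.

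Otherwise put $z=2\gamma<1$. Landing above the best rival contributes at least

$$\pi_m\int_0^\gamma w(g)(\gamma-g)\,dg=\tfrac12\pi_mz^2(1-z/3).$$

By (ii), landing between the two leaders contributes at least

$$K\int_0^\infty w(\gamma+\rho)\,\rho\,(1-\rho/d)_+\,d\rho\ \ge\ (1-z)^3K\Psi(\mu).$$

Here we substituted $\rho=(1-z)g$ and used $w(\gamma+\rho)=(1-z)w(g)$ and $d/(1-z)\ge\mu$.

By the Cauchy–Schwarz inequality, the square root of the left side of (3) is at least

$$(1-z)^{3/2}+\tfrac54z\sqrt{1-z/3}\ \ge\ \big(1-\tfrac32z+\tfrac38z^2\big)+\tfrac54z\big(1-\tfrac z5\big)\ \ge\ 1-\tfrac z4\ \ge\ \sqrt{1-\gamma}.$$

This proves (3). By (i), $25K/(8\pi_m)\le175/128<11/8$. Comparing (3) with (iii) gives $U>\Pi_i$. ∎

### B. Equilibria with three or more providers

**Theorem 1.** *Let Assumptions 1–3 hold, let $n\ge3$, and fix any measurable selection of pure price equilibria. A distribution of quality profiles is a correlated equilibrium if and only if, almost surely, at least three providers choose $s_{\max}$. In every such equilibrium, all profits are zero and the top quality is sold at cost.*

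*Proof.* If two providers choose $s_{\max}$, all profits vanish by Proposition 1(a). Some top provider then has zero markup, since otherwise undercutting would be profitable. If three providers choose $s_{\max}$, two remain there after any unilateral deviation. This proves sufficiency.

For necessity, we use two further facts about the upgrade of a quality $s<s_{\max}$.

First, if at most one rival is at $s_{\max}$, the upgrade has positive expected profit. Indeed, with positive probability it makes the provider the sole first or sole second in quality, and Proposition 1(b) or 1(c) applies.

Second, if at most one rival is strictly above $s$, the expected profit is at least $c_1(s_{\max}-s)$, where $c_1>0$ depends only on $f$. To see this, normalize as in Proposition 5. If $\gamma\ge1/4$, each $g<1/4$ earns at least $\pi_m(1/4-g)$. If $\gamma<1/4$, then $d\ge3/4$, and by Proposition 2 each $g\in(1/4,1/2)$ earns at least $K_0(g-1/4)/3$.

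Now take a correlated equilibrium. Let $B$ be the event that at most one provider chooses $s_{\max}$, and suppose that $B$ has positive probability. Let $s_0<s_{\max}$ be the essential infimum of $\min_js_j$ on $B$. Choose $\varepsilon>0$ with

$$C_0\varepsilon<c_1(s_{\max}-s_0-\varepsilon).$$

For some $i$, the event $B\cap\{s_i\le s_0+\varepsilon\}$ has positive probability. Let provider $i$ upgrade whenever $s_i\le s_0+\varepsilon$. There are three cases.

- Outside $B$, its profit was zero, so it loses nothing.
- On $B$, suppose that at least two rivals are strictly above it. It strictly gains by Proposition 5 if its profit was positive, and by the first fact otherwise.
- On $B$, suppose that at most one rival is strictly above it. Since $n\ge3$, almost surely some rival lies in $[s_0,s_i]$. Its profit was at most $C_0\varepsilon$, so it strictly gains by the second fact.

The deviation is profitable, a contradiction. Thus at least two providers choose $s_{\max}$ almost surely, and all payoffs are zero.

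Finally, suppose that exactly two providers choose $s_{\max}$ with positive probability. Some provider $i$ is one of them with positive probability. By Proposition 1(c), it would earn a positive expected profit from an independent uniform quality. This is again a contradiction. ∎

## V. Market entry under price and quantity competition

We now add a first stage. Each member of an unlimited pool of providers makes a pure decision on whether to pay an entry cost $\varphi>0$. Entry is observed before qualities are chosen. Continuation equilibria may be pure, mixed, or correlated in qualities.

### A. Bertrand price competition

**Theorem 2.** *Under Assumptions 1–3, there is $\varphi_0>0$ such that for every $\varphi\in(0,\varphi_0)$ the entry game with price competition has a subgame perfect equilibrium with pure entry decisions. In every such equilibrium, exactly two providers enter.*

*Proof.* Let a duopolist choose a uniform random quality against a rival of quality $\rho$. By Propositions 1(b) and 2, it earns at least

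$$\frac1{s_{\max}-s_{\min}}\left[\pi_m\int_\rho^{s_{\max}}(s-\rho)\,ds+K_0\int_{s_{\min}}^\rho\frac{s(\rho-s)}\rho\,ds\right].$$

This is continuous and positive in $\rho$, so its minimum $\varphi_0$ is positive. A monopolist earns $s_{\max}\pi_m\ge\varphi_0$. Thus entry pays for a first and a second provider. By Theorem 1, three or more entrants all lose money.

It remains to show that continuation equilibria exist. This is clear for $n=1$, and Theorem 1 covers $n\ge3$.

For $n=2$ and $s_1>s_2>0$, put $a=p_2/(s_1-s_2)$. By Proposition 1(c), $t$ is a decreasing function of $a$, while $v=p_2/s_2$ increases with $a$. Optimality for provider 2 requires

$$\frac{af(t)+vf(v-)}{F(t)-F(v)}\le1\le\frac{af(t)+vf(v+)}{F(t)-F(v)} .$$

By concavity of $I$, the right expression at one value of $a$ is smaller than the left expression at any larger value. The price equilibrium is therefore unique. Since markups are bounded and limits of equilibria are equilibria, profits are continuous on this region.

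As $s_1-s_2\to0$, profits tend to zero by Proposition 1(a,d). As $s_2\to0$, we have $p_2\le s_2t_m\to0$, and profits tend to $(s_1\pi_m,0)$. The quality game thus has continuous payoffs on a compact square, so it has a mixed equilibrium [19]. ∎

### B. Cournot quantity competition

For the rest of this section we use an additional assumption. It holds in [1] whenever $\nu>0$, and it implies Assumption 3.

**Assumption 4.** A positive mass of customers has negative net taste.

Here we extend $f$, $G$, and $h$ to the whole support of net tastes, with $G$ the survival function. Let $P=G^{-1}$ on $(0,1]$. After observing qualities, providers choose quantities $x_i\ge0$ with total at most one. A provider of zero quality sells nothing. Market-clearing markups have the incremental form used in [20]:

$$p_i=\int_0^{s_i}P(x(\rho))\,d\rho,\qquad x(\rho)=\sum_{j:\,s_j\ge\rho}x_j .$$

Define the marginal revenue $m(x_i,x)=P(x)-x_i/f(P(x))$. It strictly decreases in $x_i$. Since $x/f(P(x))=h(P(x))$ is nondecreasing, it is also nonincreasing in $x\ge x_i$; this is Novshek's condition [21]. Profits are therefore concave in own quantities. They are also continuous on a common compact convex feasible set, so a pure quantity equilibrium exists [22].

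Let $\tau_n\in(0,t_m]$ solve $h(\tau_n)=n\tau_n$, and put

$$\bar x_n=G(\tau_n)/n=\tau_nf(\tau_n),\qquad\pi^C_n=\tau_n\bar x_n .$$

Since $m(\bar x_n,n\bar x_n)=0$, these are the symmetric Cournot quantity and profit at unit quality.

**Theorem 3.** *Under Assumptions 1, 2, and 4, fix any $n$ and any measurable selection of pure quantity equilibria. The unique correlated equilibrium of the quality game has all providers at $s_{\max}$. Each has markup $s_{\max}\tau_n$ and profit $s_{\max}\pi^C_n$.*

*Proof.* In a quantity equilibrium, the total $x(0)$ is below $M$. Otherwise the lowest active provider would gain by cutting output. Hence every provider of positive quality is active and satisfies

$$\int_0^{s_i}m(x_i,x(\rho))\,d\rho=0. \tag{4}$$

The integrand is nondecreasing in $\rho$, so its integral over $[0,s_j]$ is nonpositive for $s_j\le s_i$. Comparison with (4) for $j$ gives $x_j\le x_i$.

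*A lowest-quality provider $j$ earns at most $s_j\pi^C_n$.* This is trivial for $s_j=0$. Otherwise $m(x_j,x(0))=0$ and $x_j\le x(0)/n$. These imply $P(x(0))\le\tau_n$. The rivals therefore supply at least $(n-1)\bar x_n$, against which no quantity earns more than $s_j\pi^C_n$.

*A highest-quality provider $i$ earns at least $s_i\pi^C_n$.* Assume $s_i>0$. If $x_i<\bar x_n$, then $x(\rho)<n\bar x_n$ and the integrand in (4) is positive. Hence $x_i\ge\bar x_n$. Put $\bar P=p_i/s_i$. Since $1/f$ is convex, (4) and Jensen's inequality give

$$\bar Pf(\bar P)\ge x_i\ge\tau_nf(\tau_n).$$

The function $\theta f(\theta)=\theta G(\theta)/h(\theta)$ strictly increases on $(0,t_m]$. Thus $\bar P\ge\tau_n$, and the claim follows.

These two bounds show that the profile with everyone at $s_{\max}$ is an equilibrium, and (4) gives its markups.

In any correlated equilibrium, let $s_0$ be the essential infimum of the lowest quality. Consider providers with quality in $[s_0,s_0+\varepsilon]$ whose rivals all have quality at least $s_0$. As $\varepsilon\to0$, their profits are uniformly at most $s_0\pi^C_n+o(1)$. For $s_0=0$, this follows from $\Pi_i\le s_i\pi_m$. For $s_0>0$, it follows from compactness and the first bound, since limits of quantity equilibria are quantity equilibria. Moving to $s_{\max}$ earns at least $s_{\max}\pi^C_n$. Hence $s_0=s_{\max}$. ∎

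### C. Comparing the two markets

Free entry can reverse the usual welfare ranking in models of symmetric product variety [23]. Here the reversal occurs for every admissible taste distribution once entry is cheap.

**Theorem 4.** *Let Assumptions 1, 2, and 4 hold, with pure entry decisions. As $\varphi\to0$, the number of Cournot entrants is asymptotic to $M\sqrt{s_{\max}/(f(0)\varphi)}$. For all sufficiently small $\varphi$, every Cournot equilibrium has higher expected consumer surplus, more customers served, and higher welfare net of entry costs than every Bertrand equilibrium.*

*Proof.* The number of Cournot entrants satisfies $s_{\max}\pi^C_n\ge\varphi\ge s_{\max}\pi^C_{n+1}$. Since $n\tau_n\to h(0)=M/f(0)$, we have $\pi^C_n\sim M^2/(f(0)n^2)$. This gives the asymptotic formula.

Markups vanish, so coverage tends to $M$. Consumer surplus tends to the first-best welfare $S^*=s_{\max}\int_0^\infty\theta f(\theta)\,d\theta$. Profits cover entry costs, so net welfare also tends to $S^*$.

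Under price competition there are two providers, each with expected operating profit at least $\varphi_0$. Label them so that $s_1\ge s_2$ in each realization. Proposition 1(a,d) gives $\mathbb E(s_1-s_2)\ge\varphi_0/C_0$. If $s_1>s_2>0$, Proposition 2 shows that the lowest taste served is

$$p_2/s_2\ge\Pi_2/s_2\ge K_0(s_1-s_2)/s_{\max}.$$

If $s_1>s_2=0$, it is $t_m$. So a fixed interval of positive net tastes is unserved with probability bounded away from zero, uniformly over equilibria and over $\varphi<\varphi_0$. Coverage stays bounded away from $M$, and welfare and consumer surplus stay bounded away from $S^*$. ∎

**Table I.** The two markets under Assumptions 1, 2, and 4.

| | Bertrand | Cournot |
|---|---|---|
| Qualities for $n\ge3$ | at least three at $s_{\max}$ | all at $s_{\max}$ |
| Profit per provider for $n\ge3$ | $0$ | $s_{\max}\pi^C_n$ |
| Entrants as $\varphi\to0$ | $2$ | of order $\varphi^{-1/2}$ |
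| Welfare loss as $\varphi\to0$ | bounded away from zero | tends to zero |

## VI. Summary and conclusions

In the price competition model of [1], two providers need not be assumed. They are the outcome of cheap entry for every log-concave taste distribution satisfying Assumption 3. A third provider may be able to sell profitably below the leaders, but it does better by upgrading. This incentive removes all profits, and neither randomization nor correlation restores them.

The theorems rely on simultaneous quality choice, a common quality range, linear per-subscriber costs, and pure pricing. They do not cover congestion, quality-dependent fixed costs, or an entrant with a different technology, such as the unlicensed provider of [1]. We do not know how far log-concavity can be weakened.

## Appendix: Proof of Proposition 4

We keep the notation of Section III-C and put $y=2\sqrt\alpha/k$. From $c=\mu\sigma/k$ and $X=c\alpha$,

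$$\lambda cX=\tfrac14\lambda\mu^2\sigma^2y^2,\qquad(k+1)X=\tfrac14k(k+1)\mu\sigma y^2. \tag{5}$$

Given $K$, let $Z=K/(\lambda cX)$. By (2), property (iii) follows from

$$Z\ge1/\Psi(\mu)+11/8. \tag{6}$$

Let $-\kappa$ be the right derivative of $\ln f$ at $t$. We choose $K$ according to the sign of $\kappa$.

### A. Four sufficient conditions

**Lemma 1.** *Each of the following implies (6).*

- *(S1) $\mu\le\frac12$ and $\sqrt{\mu^2\lambda Z}\ge\lambda\chi+\frac{7\mu}{4\chi}$ for some $\chi\ge\sqrt{3/2}$.*
- *(S2) $\mu^2\lambda Z\ge7/4$.*
- *(S3) $\mu\ge\frac12$ and $\mu Z\ge75/8$.*
- *(S4) $\mu\ge\frac12$, $\mu Z\ge7.8$, and $Z\ge83/8$.*

*Proof.* We have $\mu^2\lambda/\Psi(\mu)\le3/2$ for all $\mu$. This is an equality for $\mu\le1/2$, and otherwise it reduces to $(2\mu-1)^3(2\mu+1)\ge0$. So (6) holds whenever $\mu^2\lambda Z\ge\frac32+\frac{11}8\mu^2\lambda$.

Under (S1),

$$\lambda\chi+\tfrac{7\mu}{4\chi}=(1-2\mu)\chi+\mu\big(\chi+\tfrac7{4\chi}\big)\ge\sqrt{3/2}+(\sqrt7-\sqrt6)\mu .$$

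Its square is at least $\frac32+(\sqrt{42}-6)\mu\ge\frac32+\frac{11}{32}\mu$. This suffices because $\mu\lambda\le1/4$. For (S2), use $\mu^2\lambda\le4/27$.

On $[1/2,1]$, the function $\mu(1/\Psi+11/8)=24\mu^2/(4\mu-1)+11\mu/8$ is increasing. Its value at $1$ is $75/8$, which handles (S3). Its value at $3/4$ is below $7.8$. For $\mu\ge3/4$, we have $1/\Psi+11/8\le83/8$. These two facts handle (S4). ∎

### B. Rising density: $\kappa\le0$

Choose units with $Y=\beta=1$. The density is nondecreasing and at most one on $(0,t]$. Hence $t\ge1$, $\alpha\le1$, and $X\le u\alpha$. It follows that $k\ge2$ and $y\le1$. By (2) and (5),

$$a+\tfrac32\mu\sigma y^2\le1. \tag{7}$$

Put $A=\min\{1,\tfrac34(1+a)\}$ and $K=25A^2/64$.

*Property (i).* We have $\pi_m\ge tG(t)=t(t+a)\ge1$, while $K\le25/64<7/16$.

*Property (ii).* Move provider $i$ to $s_1-xd$. In the new price equilibrium, write its markup as $dx(1-x)\sigma'$, and put $a'=(1-x)\sigma'$. Its upper cutoff $t'$ satisfies $h(t')=t'+a'$ by Proposition 1(c). Define

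$$\sigma_0=\min\Big\{\frac1{1+x},\frac{1+a}2\Big\}.$$

We claim that the alternative markup $dx(1-x)\sigma_0$ attracts demand at least $\sigma_0$. Its lower cutoff is at most $x\sigma_0<t$, so the mass below that cutoff is at most $x\sigma_0$.

Suppose first that $a'\ge a$. Then $t'\le t$ and $h(t')\ge t+a$. The alternative upper cutoff is at least $t+a-(1-x)\sigma_0$. Demand is therefore at least $\min\{1-x\sigma_0,\ 1+a-\sigma_0\}\ge\sigma_0$.

Suppose next that $a'<a$, so that $t'>t$. The equilibrium lower cutoff $v$ is at most $x\sigma'$. The provider does not gain by raising its markup, which gives

$$F(t')-a'f(t')\le F(v)+x\sigma'f(v+).$$

The left side equals $F(t')(1-a'/r(t'))\ge1-a'$. If $\sigma'<1/(1+x)$, then $v<t$ and the right side is at most $2x\sigma'$. This would give $1\le(1+x)\sigma'$, a contradiction. Thus $\sigma'\ge\sigma_0$, and the alternative upper cutoff is at least $t$. Demand is at least $1-x\sigma_0\ge\sigma_0$.

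The claim gives

$$V(x)\ge dx(1-x)\sigma_0^2\ge\frac{dx(1-x)A^2}{\max\{1+x,3/2\}^2}.$$

Under the density $6x(1-x)$, the mean of $\max\{1+x,3/2\}$ is $51/32<8/5$. Reweighting by a nonincreasing $\omega$ can only lower this mean. Jensen's inequality now gives (ii).

*Property (iii).* We have $a(1-a)\le A^2/4$, because $a(1-a)$ is at most both $1/4$ and $(1+a)^2/8$. By (5) and (7),

$$\mu Z=\frac{25A^2}{16\,a\mu\sigma y^2}\ge\frac{75A^2}{32\,a(1-a)}\ge\frac{75}8 .$$

So (S3) holds for $\mu\ge1/2$.

Inequality (7) also gives $A\ge\sigma(\lambda+\frac98\mu y^2)$. With $\chi=5/(4y)\ge5/4$,

$$\sqrt{\mu^2\lambda Z}=\frac{5A}{4\sigma y}\ge\lambda\chi+\frac{225}{128}\cdot\frac\mu\chi .$$

Since $225/128>7/4$, (S1) holds for $\mu\le1/2$.

### C. Falling density: $\kappa>0$

Choose units with $Q=1$ and $\max_{[1/2,3/4]}I=1$. Put $K=1/4$.

*Property (i).* By (1), $t_m\ge1/I(1/2)\ge1$. Since $h\ge t_m$ on $(\theta_0,t_m)$,

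$$\ln\frac{1+G(t_m)}{G(t_m)}=\int_{\theta_0}^{t_m}\frac{d\theta}{h(\theta)}\le1 .$$

Hence $\pi_m\ge1/(e-1)$ and $K/\pi_m\le(e-1)/4<7/16$.

*Property (ii).* Under the weight $\omega(x)x(1-x)$, the mean of $x$ is at most $1/2$. The mean of $(3-2x)/4$ therefore lies in $[1/2,3/4]$. Proposition 2 and convexity of $1/I$ give (ii).

*Property (iii).* We use the following estimates, proved in Appendix D.

**Lemma 2.** *For $\kappa>0$, in these units:*

*(a) $y^2\le117/80$ and $k(k+1)\ge16/3$.*

*(b) If $k<2$, then $\alpha\ge1/(k-1)$. If $2\le k\le9/4$, then $c\le1/2$.*

*(c) $a+\frac35(k+1)X\le\frac{27}{40}$.*

Put $\chi=40/(27y)$ and $H=\frac{80}{243}k(k+1)$. By (a), $\chi^2\ge128000/85293>3/2$ and $H\ge1280/729>7/4$. By (c) and (5),

$$\sqrt{\mu^2\lambda Z}=\frac1{\sigma y}\ge\lambda\chi+\frac{H\mu}\chi. \tag{8}$$

For $\mu\le1/2$, this gives (S1). Now let $\mu\ge1/2$. The arithmetic–geometric mean inequality in (8) gives $\mu Z\ge4H$. We distinguish three ranges of $k$.

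If $k\ge9/4$, then $4H>9.6$, so (S3) holds.

If $2\le k\le9/4$, then $4H>7.9$. Moreover, (b) and (c) give

$$\frac1Z=\frac{4acX}{a+kc}\le\frac{2aX}{1+a}\le\frac{10}9\cdot\frac{a(\frac{27}{40}-a)}{1+a}\le\frac{10}9\Big(\sqrt{\tfrac{67}{40}}-1\Big)^2<0.0962<\frac8{83}.$$

So (S4) holds.

If $k<2$, then $(k+1)^2-9(k-1)=(k-2)(k-5)>0$. Together with (b), this gives $H/\chi=\frac49(k+1)\sqrt\alpha\ge\frac43>\frac{\sqrt7}2$. The right side of (8) equals

$$\lambda(\chi+H/\chi)+(\mu-\lambda)H/\chi\ \ge\ \lambda\sqrt7+(\mu-\lambda)\tfrac{\sqrt7}2=\tfrac{\sqrt7}2 .$$

So (S2) holds.

### D. Proof of Lemma 2

Put $W=1-Y$ and $E=a\beta$. The density decreases beyond $t$, and $t+a=h(t)\ge t_m$. Hence, by (2),

$$0<W\le\beta(t_m-t)\le E\le Y .$$

In particular, $W\le1/2\le Y$. Also $X\le1/(k+1)<1/2$.

The line $L(q)=\beta+\kappa(Y-q)$ lies above $I$ and touches it at $Y$. The ratio $I/L$ is quasi-concave with a maximum at $Y$, so it is nondecreasing on $(0,Y]$.

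*(a)* Beyond $t$, the density decays at rate at least $\kappa$. Thus $t_m=h(t_m)\le1/\kappa$. On the other hand,

$$t_m\ge\int_0^1\frac{dq}{L(q)}=\frac1\kappa\ln\frac{L(0)}{L(1)} .$$

Therefore $L(0)\le eL(1)$ and $L(0)/L(1/2)\le2e/(e+1)<117/80$.

By (1), $I(X/2)\ge X/u=\alpha/(k-1)$. It follows that

$$y^2=\frac{4\alpha}{k^2}\le\frac\alpha{k-1}\le I(X/2)\le I(1/2)\frac{L(0)}{L(1/2)}\le\frac{117}{80}.$$

Using $L(0)/L(1/2)\le3/2$ and $X\le1/(k+1)$, we also obtain

$$k-1\ge\frac{I(X)}{I(X/2)}\ge\frac{L(X)}{L(X/2)}\ge\frac{3-2X}{3-X}\ge\frac{3k+1}{3k+2}.$$

Thus $k\ge(2+\sqrt{13})/3>1.868$, and $k(k+1)>16/3$.

*(b)* Choose $q^*\in[1/2,3/4]$ with $I(q^*)=1$. Concavity at the points $X/2<X<q^*$ gives

$$(2q^*-X)\alpha\ge(2q^*-2X)I(X/2)+X .$$

Divide by $\alpha$ and use $I(X/2)\ge\alpha/(k-1)$:

$$c\le X+(2q^*-2X)\frac{k-2}{k-1}.$$

If $k<2$, then $2q^*-2X\ge1-2X\ge(k-1)X$ yields $c\le(k-1)X$, that is, $\alpha\ge1/(k-1)$. If $2\le k\le9/4$, then $X\le1/3$ and $c\le X+(3/2-2X)/5\le1/2$.

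*(c)* Put $\zeta=\kappa/\beta$. The function $G(\theta)-\theta f(\theta)$ equals $E$ at $t$ and zero at $t_m$. Hence

$$E=\int_t^{t_m}(2f+\theta f')\,d\theta\le\int_Y^1(2-\kappa T(q))\,dq .$$

By (1), $T(q)\ge q/L(q/2)$, and this lower bound is convex in $q$. Jensen's inequality at the midpoint $1-W/2$ gives

$$E\le\frac{W(2-\zeta W)}{1+\zeta(\frac12-\frac34W)}. \tag{9}$$

Since $1=I(q^*)\le L(1/2)$, we have $a\le E\,(1+\zeta(\frac12-W))$. By (2), $(k+1)X\le1-W-E$. Therefore

$$a+\tfrac35(k+1)X\le\tfrac35(1-W)+E\big(\tfrac25+\zeta(\tfrac12-W)\big). \tag{10}$$

If $W>3/8$ and $\zeta\le1/2$, then $E\le1-W$ bounds (10) by $\frac58\cdot\frac{17}{16}<\frac{27}{40}$.

In the remaining cases, insert (9) into (10) and clear the denominator. The desired bound follows from $R\ge0$, where

$$R=(12-32W)+\zeta\,(6-121W+312W^2)+80\zeta^2W^2(1-2W).$$

For $W\ge1/3$, the coefficient of $\zeta$ is positive. If also $W\le3/8$, all three terms are nonnegative. If instead $\zeta\ge1/2$, then $R\ge15-92.5W+156W^2>0$, as the discriminant is negative.

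For $W\le1/3$, the first and third terms sum to at least $\zeta W\sqrt{1280(1-2W)(3-8W)}$. On $[0,1/3]$,

$$1280(1-2W)(3-8W)-(61-162W)^2=119+1844W-5764W^2>0,$$

because this concave quadratic is positive at both endpoints. Consequently,

$$R\ge\zeta\big(6-121W+312W^2+W(61-162W)\big)=6\zeta(1-5W)^2\ge0 .$$

This proves Lemma 2 and completes the proof of Proposition 4. ∎

## References

[1] O. Galinina, L. Militano, S. Andreev, A. Pyattaev, K. Johnsson, A. Orsino, G. Araniti, A. Iera, M. Dohler, and Y. Koucheryavy, "Demystifying competition and cooperation dynamics of the aerial mmWave access market," arXiv:1608.04943, 2016.

[2] O. Galinina, L. Militano, A. Orsino, S. Andreev, G. Araniti, A. Iera, and Y. Koucheryavy, "Comparing customer taste distributions in vertically differentiated mobile service markets," in *Game Theory for Networks*, 2017.

[3] A. Shaked and J. Sutton, "Relaxing price competition through product differentiation," *Review of Economic Studies*, vol. 49, 1982.

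[4] J. J. Gabszewicz and J.-F. Thisse, "Price competition, quality and income disparities," *Journal of Economic Theory*, vol. 20, 1979.

[5] A. Shaked and J. Sutton, "Natural oligopolies," *Econometrica*, vol. 51, 1983.

[6] M. Mussa and S. Rosen, "Monopoly and product quality," *Journal of Economic Theory*, vol. 18, 1978.

[7] C. J. Choi and H. S. Shin, "A comment on a model of vertical product differentiation," *Journal of Industrial Economics*, vol. 40, 1992.

[8] X. Wauthy, "Quality choice in models of vertical differentiation," *Journal of Industrial Economics*, vol. 44, 1996.

[9] X. H. Wang and B. Z. Yang, "Mixed-strategy equilibria in a quality differentiation model," *International Journal of Industrial Organization*, vol. 19, 2001.

[10] C. Benassi, A. Chirco, and C. Colombo, "Beyond the uniform distribution: Equilibrium prices and qualities in a vertically differentiated duopoly," Quaderno DEM 15/2015, University of Ferrara, 2015.

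[11] G. Bonanno, "Vertical differentiation with Cournot competition," *Economic Notes*, vol. 15, 1986.

[12] M. Motta, "Endogenous quality choice: Price vs. quantity competition," *Journal of Industrial Economics*, vol. 41, 1993.

[13] C. Scarpa, "Minimum quality standards with more than two firms," *International Journal of Industrial Organization*, vol. 16, 1998.

[14] P. Belleflamme and V. Forlin, "Endogenous vertical segmentation in a Cournot oligopoly," *Journal of Economics*, 2020.

[15] S. Donnenfeld and S. Weber, "Vertical product differentiation with entry," *International Journal of Industrial Organization*, vol. 10, 1992.

[16] M. R. Baye and J. Morgan, "A folk theorem for one-shot Bertrand games," *Economics Letters*, vol. 65, 1999.

[17] A. Prékopa, "On logarithmic concave measures and functions," *Acta Scientiarum Mathematicarum*, vol. 34, 1973.

[18] A. Caplin and B. Nalebuff, "Aggregation and imperfect competition: On the existence of equilibrium," *Econometrica*, vol. 59, 1991.

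[19] I. L. Glicksberg, "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points," *Proceedings of the American Mathematical Society*, vol. 3, 1952.

[20] J. P. Johnson and D. P. Myatt, "Multiproduct Cournot oligopoly," *RAND Journal of Economics*, vol. 37, 2006.

[21] W. Novshek, "On the existence of Cournot equilibrium," *Review of Economic Studies*, vol. 52, 1985.

[22] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave n-person games," *Econometrica*, vol. 33, 1965.

[23] R. Cellini, L. Lambertini, and G. I. P. Ottaviano, "Welfare in a differentiated oligopoly with free entry: A cautionary note," *Research in Economics*, vol. 58, 2004.
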